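# Dynamic time warping for diffusion paths: Nearest neighbors stop warping and attain the Bayes error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-nearest neighbors ($k$-NN) classifier with the dynamic time warping (DTW) dissimilarity, when the data are curves or time series whose length grows with the sample size. DTW vanishes between a curve and its time changes, and the classifier can be inconsistent in this setting.

First, we prove that for a broad class of processes driven by Brownian noise the DTW neighbors of a curve converge to it uniformly, and their alignments converge to the identity. No warping window is needed.

Second, we deduce that the classifier attains the Bayes error, even when the classes differ only in timing. The 1-NN error has the same limit for every warping window, including the Euclidean case. This proves, for these processes, the empirical claim that elastic and Euclidean nearest neighbors become equally accurate in large samples.

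*Key words and phrases.* Time series classification, dynamic time warping, nearest neighbors, functional data, small ball probabilities.

*AMS subject classification.* Primary 62H30; secondary 62G20, 60J65.

## 1. Introduction

### *1.1 Some background on time series classification*

Let $X$ be a random element of $C[0,1]$, with supremum norm $\|\cdot\|$, and let $Y\in\{0,1\}$ be its label. Write $\eta(x)=P(Y=1\mid X=x)$. The smallest possible probability of misclassification is the Bayes error $L^*=E\min\{\eta(X),1-\eta(X)\}$. Given $n$ independent copies of $(X,Y)$, the $k$-NN rule takes a majority vote among the $k$ sample curves $X_{(1)},\dots,X_{(k)}$ least dissimilar to $X$. Ties among neighbors are broken without looking at the labels. We denote its probability of error by $L_n$.

The standard dissimilarity for time series is DTW (Sakoe and Chiba 1978). For curves recorded at the times $i/m$ and a window $w\in[0,1]$, it is
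$$
D_{w,m}(x,z)=\frac1m\min_{\Gamma}\sum_{(i,j)\in\Gamma}|x(i/m)-z(j/m)|^2 .
$$
Here $\Gamma$ runs over the lattice paths from $(0,0)$ to $(m,m)$ with steps $(1,0),(0,1),(1,1)$ and $|i-j|\le wm$.

In continuous time, an *alignment* is a continuous, piecewise linear, nondecreasing map $\varphi$ of the time interval onto itself, and
$$
\operatorname{cost}(\varphi)=\int |x(\varphi(t))-z(t)|^2\max\{1,\varphi'(t)\}\,dt,\qquad
D_w(x,z)=\inf_{\|\varphi-\mathrm{id}\|\le w}\operatorname{cost}(\varphi).
$$
Thus $D_0$ is the squared Euclidean distance and $D:=D_1$ is unconstrained DTW.

Two beliefs accompany this classifier. One is that it shares the large-sample guarantees of Cover and Hart (1967) and Stone (1977); the former is recalled in this connection by Abanda et al. (2019). The other is that warping becomes superfluous in large samples. Xi et al. (2006) observed that the best window shrinks as $n$ grows. Ding et al. (2008) reported that the accuracy of elastic measures converges to the Euclidean accuracy, and Bagnall and Lines (2014) examined this claim again by experiment.

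The available theory does not decide either question for curves. The results of Cérou and Guyader (2006) and Györfi et al. (2026) concern metric spaces, and DTW is not a metric (see Jain 2019). Chen et al. (2013) obtain finite-sample guarantees for time shifts, assuming finitely many prototypes and a gap between the classes. Baíllo and Cuevas (2008) and Baíllo et al. (2011) prove consistency in the supremum norm for Gaussian processes with triangular covariances, by showing that $\eta$ is continuous.

Continuity is useful only if the neighbors approach $X$. But $D(x,x\circ\varphi)=0$ for every alignment $\varphi$, so DTW balls do not shrink to their centers. A large sample does contain curves that are close to $X$ without warping. The problem is whether DTW selects them among all the warped competitors. In general it does not (Remark 2).

### *1.2 The aim and organization of this paper*

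We prove both beliefs for processes with a constant diffusion coefficient and a regular drift or signal. We know of no earlier theorem of this kind for DTW on curves or on series of growing length.

The main step is a property of Wiener measure: a Brownian path conditioned to lie in a small DTW ball around an independent Brownian path is uniformly close to it. A large deviation approach would require strict convexity of a limit shape, a notoriously difficult question in first-passage percolation (Auffinger et al. 2017). We instead reverse two matched segments of the paths. If the alignment had two different slopes, this would create a corner at a typical time. That is impossible, because monotone functions are differentiable almost everywhere.

Several ingredients are borrowed. The passage from continuous Radon–Nikodym derivatives to a continuous $\eta$, and the use of integration by parts to verify it, follow Baíllo and Cuevas (2008). Counting the images and preimages of a path modification is a standard method for self-avoiding walks (Kesten 1963, Duminil-Copin and Hammond 2013). Closeness to the diagonal was studied for longest common subsequences of unconditioned random words by Houdré and Matzinger (2016).

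Section 2 states the property of Wiener measure and derives the statistical results. Section 3 proves that property.

## 2. On the consistency of the DTW classifier

Let $W$ be the law of $\tau\xi+B$, where $B$ is a standard Brownian motion, $\xi$ is an independent standard normal variable and $\tau\ge0$. Let $\mu_i$ be the law of $X$ given $Y=i$. A common transformation $x\mapsto(x-x_0)/\sigma$, with constants $x_0$ and $\sigma>0$, does not change the neighbors. Our assumption is the following.

**(RN) Radon–Nikodym condition.** After such a transformation, and for some $\tau\ge0$, the measures $\mu_0,\mu_1$ have densities $f_0,f_1$ with respect to $W$. These densities are continuous on $C[0,1]$, bounded on bounded sets, and in $L^q(W)$ for some $q>1$.

Let $\Delta$ be either $D$ or $D_0$. For positive integers $\lambda$ and $N$, put
$$
\rho_\lambda(x)=\inf\big\{r: W\{z:\Delta(x,z)\le r\}\ge\lambda e^{-N}\big\},\qquad
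\mathcal B(x)=\{z:\Delta(x,z)\le\rho_\lambda(x)+3N^{-2}\}.
$$
Call $z$ *$\varepsilon$-faithful* to $x$ if $\|z-x\|\le\varepsilon$ and, in the case $\Delta=D$, every alignment of cost less than $2D(x,z)+N^{-2}$ satisfies $\|\varphi-\mathrm{id}\|\le\varepsilon$.

**Proposition.** *There is a constant $A$ with the following property. Fix $\lambda$ and $\varepsilon>0$, and let $x$ have law $W$. As $N\to\infty$, we have $\rho_\lambda(x)\le A/(4N)$ with probability tending to one, and*
$$
e^N\,W\{z\in\mathcal B(x): z\text{ is not $\varepsilon$-faithful to }x\}\to0\quad\text{in probability.}
$$

**Theorem 1.** *Assume (RN), fix $w\in[0,1]$ and let $k/n\to0$. Choose the neighbors with $D_w$, or with $D_{w,m}$ where $m=m_n\ge(\log n)^7$.*

**a)** *For every $\varepsilon>0$, the expected proportion of neighbors with $\|X_{(i)}-X\|>\varepsilon$ tends to zero. If $w>0$, so does the expected proportion admitting an alignment with $\operatorname{cost}(\varphi)<2D(X,X_{(i)})$ and $\|\varphi-\mathrm{id}\|>\varepsilon$.*

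**b)** *If $k\to\infty$, then $L_n\to L^*$.*

**c)** *If $k=1$, then $L_n\to2E[\eta(X)(1-\eta(X))]\le2L^*(1-L^*)$. In particular, the limit does not depend on $w$.*

**Proof. a)** Take $N=\lfloor\log(n/k)\rfloor$, so that $k\le ne^{-N}\le ek$. If $w>0$, take $\Delta=D$ and assume $\varepsilon<w/2$. If $w=0$, take $\Delta=D_0$. Let $\mu$ be the law of $X$ and $f=P(Y=0)f_0+P(Y=1)f_1$ its density. Hölder's inequality gives
$$
\mu(S)\le C\,W(S)^{1-1/q}.\tag{1}
$$

We first compare discrete and continuous costs. Parametrize the graph of an alignment by its length in the maximum norm. Take the points at multiples of $1/m$ and the endpoint, round their coordinates down to the grid, and delete repetitions. This gives a lattice path. Conversely, the polygon through a lattice path is a limit of graphs of alignments. In either direction the cost increases by at most
$$
C(\|x\|+\|z\|)(\omega_x+\omega_z)+C(\|x\|+\|z\|)^2/m,
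$$
where $\omega$ denotes the modulus of continuity at $2/m$.

By (1) and Gaussian tail bounds, with probability tending to one all $n+1$ curves have norm at most $C\sqrt{\log n}$ and modulus at most $C\sqrt{\log(nm)/m}$. The error above is then $O((\log n)^{-5/2})$, which is eventually less than $N^{-2}$. On this event the dissimilarity $d$ used by the classifier satisfies
$$
d(X,X_i)\ge\Delta(X,X_i)-N^{-2}\ \text{ for all }i,\qquad
d(X,X_i)\le\Delta(X,X_i)+2N^{-2}\ \text{ for faithful }X_i.\tag{2}
$$

Next we transfer the Proposition to $\mu$. Suppose $\rho_\lambda(x)\le A/(4N)$ and $z\in\mathcal B(x)$. Then $|z|>\|x\|+1$ only on a set of measure at most $A/N$. If $\|z\|\ge\|x\|+1+h$, the path $z$ must therefore oscillate by $h$ in time $2A/N$. This has $W$-probability at most $CNe^{-ch^2N}$. For a large constant $h$, its $\mu$-probability is at most $e^{-2N}$, by (1).

On $\{\|z\|\le\|x\|+1+h\}$ the density $f$ is bounded. Since $\mu\ll W$, the Proposition gives
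$$
e^N\mu\{z\in\mathcal B(X):z\text{ is not faithful}\}\to0\quad\text{in probability.}
$$
Thus $\mathcal B(X)$ contains $o_P(k)$ sample curves that are not faithful.

Also, $f$ is continuous and $f(X)>0$ almost surely. Applying the Proposition with arbitrarily small tolerances, we obtain, with probability tending to one,
$$
\mu\{z:\Delta(X,z)\le\rho_\lambda(X),\ z\text{ is faithful}\}\ge\tfrac12\lambda e^{-N}f(X).
$$
By Chebyshev's inequality, this set then contains fewer than $k$ sample curves with conditional probability at most $8/(\lambda f(X))$. If it contains at least $k$, then (2) puts all $k$ neighbors in $\mathcal B(X)$. The upper limit of the expected proportion of neighbors that are not faithful is therefore at most $E\min\{1,8/(\lambda f(X))\}$. Let $\lambda\to\infty$.

**b)** The function $\eta=P(Y=1)f_1/f$ is continuous at $X$ almost surely. Hence a) gives
$$
E\,\frac1k\sum_{i\le k}|\eta(X_{(i)})-\eta(X)|\to0.\tag{3}
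$$
Given the curves, the labels are independent. So the average label $\eta_n(X)$ of the neighbors satisfies $E|\eta_n(X)-\eta(X)|\le k^{-1/2}+o(1)$. Now use $L_n-L^*\le2E|\eta_n(X)-\eta(X)|$ (Devroye et al. 1996, Theorem 2.2).

**c)** Apply (3) to $L_n=E[\eta(X)(1-\eta(X_{(1)}))+(1-\eta(X))\eta(X_{(1)})]$. The final bound follows from Jensen's inequality. ∎

The next result gives three families that satisfy (RN). The third includes randomly warped smooth templates observed with Brownian noise.

**Theorem 2.** *Let $\sigma>0$. Condition (RN), and hence Theorem 1, holds in each of the following cases.*

**a)** *In class $i$, $dX_t=\beta_i(t,X_t)\,dt+\sigma\,dB_t$. The drift $\beta_i(t,y)$ is $C^1$ and, together with its first derivatives, is bounded by $C(1+|y|)$. The initial value is either a common constant, or is nondegenerate Gaussian in each class and independent of $B$.*

**b)** *In class $i$, $X$ is Gaussian with mean $h_i$ and covariance $u_i(\min(s,t))\,v_i(\max(s,t))$. Here $h_i,u_i,v_i\in C^2[0,1]$, $v_i>0$ and $u_i'v_i-u_iv_i'\equiv\sigma^2$. Either both $u_i(0)$ are positive, or both vanish and $h_0(0)=h_1(0)$.*

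**c)** *$X=S+\sigma B$, where $(S,Y)$ is independent of $B$, $S(0)=0$, and $S$ takes values in a bounded subset of $C^2[0,1]$.*

**Proof.** We may assume that $\sigma=1$ and that a constant initial value is $0$. Take $\tau=0$ for a constant initial value and $\tau=1$ otherwise.

**a)** Put $G_i(t,y)=\int_0^y\beta_i(t,v)\,dv$. Girsanov's theorem, which applies to drifts of linear growth, and Itô's formula give
$$
f_i(x)=g_i(x(0))\exp\Big\{G_i(1,x(1))-G_i(0,x(0))-\int_0^1\big(\partial_tG_i+\tfrac12\partial_y\beta_i+\tfrac12\beta_i^2\big)(t,x(t))\,dt\Big\}.
$$
Here $g_i$ is the ratio of the initial densities, or $1$ if $\tau=0$. So $f_i$ is continuous and $\log f_i(x)\le C(1+\|x\|^2)$. Gronwall's inequality gives $\|X\|\le C(1+|X_0|+\|B\|)$. Therefore $\int f_i^q\,dW=\int f_i^{q-1}\,d\mu_i<\infty$ for $q$ close to $1$.

**b)** The process has the law of $h_i+v_i\,B(u_i/v_i)$, and $(u_i/v_i)'=v_i^{-2}$. It is thus covered by a), with $\beta_i(t,y)=h_i'(t)+(y-h_i(t))\,v_i'(t)/v_i(t)$.

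**c)** The Cameron–Martin formula and integration by parts give
$$
f_i(x)=E\Big[\exp\Big\{S'(1)x(1)-\int_0^1xS''-\frac12\int_0^1(S')^2\Big\}\ \Big|\ Y=i\Big].
$$
This is continuous and bounded by $e^{C\|x\|}$. ∎

**Remark 1 (Classes that differ only in timing).** Let $X(t)=t^{1+Y}+\sigma B(t)$, with equally likely classes. For $\sigma=0$, the dissimilarity $D$ vanishes between all pairs of curves. For every $\sigma>0$, however small, the unconstrained DTW rule with $k\to\infty$ and $k/n\to0$ attains the Bayes error $P\{\xi>1/(2\sqrt3\,\sigma)\}$.

**Remark 2 (Failure without noise).** Let $X=(1+V)h_Y$, where $V$ is uniform on $[0,1]$ and independent of $Y$. Let $h_0\ne h_1$ be piecewise linear bijections of $[0,1]$ with slopes in $[1/2,2]$. Whatever the labels,
$$
c|V-V_i|^3\le D(X,X_i)\le C|V-V_i|^3 .
$$
The lower bound comes from the time that the higher curve spends above the maximum of the other. The upper bound comes from matching equal levels.

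Let $k\to\infty$ and $k/n\to0$. With probability tending to one, the DTW neighbors are among the $C'k$ sample curves with $V_i$ closest to $V$. If $P(Y=1)$ is small and positive, the rule then votes $0$, and $L_n\to P(Y=1)$. Yet the classes are at positive Euclidean distance, so the Euclidean rule has error tending to $L^*=0$.

**Remark 3 (On the scope of the result).** The proof gives no rate of convergence. It also uses that the curves are real valued and that the diffusion coefficient is constant. We do not treat vector-valued curves or variable diffusion coefficients.

## 3. On small DTW balls under Wiener measure

We prove the Proposition for $\Delta=D$ and treat $D_0$ at the end.

### *3.1 Notation and first estimates*

Replace each path $x$ by $\sqrt N\,x(\cdot/N)$. Now $W$ is the law of Brownian motion on $[0,N]$ with initial variance $\tau^2N$, and costs are multiplied by $N^2$. Put
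$$
F_x(r)=W\{z:D(x,z)\le r\},\qquad r_\lambda(x)=\inf\{r:F_x(r)\ge\lambda e^{-N}\}.
$$
Throughout, $N$ is large. A statement holds for *typical* $x$ if it holds on a set whose $W$-probability tends to one. That set may depend on the parameters held fixed.

The intervals $[j,j+1]$ are called *rows* in the domain of $z$ and *columns* in the domain of $x$. Given an alignment $\varphi$, let $c_j$ be its cost on row $j$, and put
$$
I_j=\varphi([j,j+1]),\qquad a_j=|I_j|,\qquad d_j=\sup_{s\in I_j,\ t\in[j,j+1]}|x(s)-z(t)|,\qquad e_j=c_j+a_j^{3/2}+d_j .
$$
If $\psi$ is a generalized inverse of $\varphi$, then $\int_{I_j}|x-z\circ\psi|^2\le c_j$. For any set $\mathcal J$ of rows, Hölder's inequality gives
$$
\sum_{j\in\mathcal J}a_j\le\Big(\sum_{j\in\mathcal J}e_j\Big)^{2/3}|\mathcal J|^{1/3}.\tag{4}
$$
We shall use three elementary facts.

*Marks.* Fix $h>0$. Starting at the left end of a unit interval, mark the successive times at which the path has moved by $h$. On a subinterval with $l$ interior marks, the oscillation is at most $(l+2)h$. For Brownian motion the waiting time $T$ for a mark satisfies $Ee^{-\theta^2T/2}=1/\cosh(\theta h)$. Hence there are at least $l$ marks with probability at most $2^le^{-l^2h^2/2}$. Let $\nu_j(z)$ be the number of marks in $[j,j+1]$ when $h=1$.

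*Tracing.* A function $g$ *traces* $v_1,\dots,v_l$ within $h$ if $|g(t_i)-v_i|\le h$ for some $t_1\le\dots\le t_l$. Put $V=\sum_i(|v_{i+1}-v_i|-2h)_+$, a form of the truncated variation of Łochowski (2008). For any initial law,
$$
P\{\text{Brownian motion traces the sequence within $h$ by time }T\}\le e^{-V^2/(2T)}.\tag{5}
$$
Indeed, the earliest time $T^*$ of completion is obtained by hitting the intervals $[v_i-h,v_i+h]$ in turn. The strong Markov property gives $Ee^{-\theta^2T^*/2}\le e^{-\theta V}$, and we take $\theta=V/T$.

*Rearrangements.* A path is determined by its values at the integers and its $N$ bridges. Under $W$ the bridges are i.i.d. and independent of the values. Consider a bijection $\Psi$ that fixes $z(0)$, acts on the other values by a fixed permutation, sign changes and translations, and permutes or reflects the bridges. Suppose that it changes at most three of the absolute unit increments, apart from their order. If the new increments are bounded by $K$ on a set $S$, the Gaussian density of the values gives
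$$
W(S)\le e^{3K^2/2}\,W(\Psi S).\tag{6}
$$

Let $H$ be the set of paths $z$ with $\sum_j\nu_j(z)^2\le AN$, with $|z(0)|\le AN$, and with oscillation at most $A$ on every interval of length $1/N$. Since $Ee^{\nu_0^2/4}<\infty$, we can fix $A\ge432$ so that $W(H^c)\le e^{-2N}$. An alignment is *cheap* if its cost is at most $AN$.

**Lemma 1.** *There is a constant $A_1$ such that, for typical $x$:*

**a)** *$F_x(AN/4)\ge e^{-N/2}$;*

**b)** *$\sum_je_j\le A_1N$ for every $z\in H$ and every cheap alignment.*

**Proof. a)** We use the familiar link between quantization and randomly centered balls (see Dereich and Lifshits 2005). Let $\kappa_l=\lfloor x(12l)/\sqrt{12}\rfloor$ for $0\le l\le N/12$. A typical path satisfies
$$
|\kappa_0|\le N,\qquad \sum_l|\kappa_{l+1}-\kappa_l|\le N/6,\qquad \int_0^N|x(s)-x(12\lfloor s/12\rfloor)|^2ds\le12N.
$$
Classify such paths by $(\kappa_l)$. There are at most $(2N+1)16^{N/12}\le e^{N/4}$ classes. So the classes of mass less than $e^{-N/2}$ have total mass at most $e^{-N/4}$. Between two paths of one class, the identity alignment costs at most $108N\le AN/4$.

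**b)** For integers $i\ge0$ and $b\ge1$, split $[i,i+2b^2]$ into $b$ intervals of length $2b$. On each, take the absolute difference between the means of $x$ over its two halves. Let $\Sigma(i,b)$ be the sum of these differences. They are independent copies of $\sqrt{2b/3}\,|\xi|$, whose mean exceeds $0.65\sqrt b$.

Call $(i,b)$ deficient if $\Sigma(i,b)<b^{3/2}/2$. This has probability at most $e^{-cb}$. By the ergodic theorem, for typical $x$ the sum of $b^3$ over all deficient pairs is at most $CN$.

For a row with $a_j\ge3$, let $i=\lceil\varphi(j)\rceil$ and take the largest $b$ with $[i,i+2b^2]\subset I_j$. Then $a_j\le9b^2$, and different rows give different $i$. If $(i,b)$ is not deficient, compare $x$ with $z\circ\psi$ on the $b$ intervals:
$$
\tfrac12b^{3/2}\le\Sigma(i,b)\le\nu_j(z)+2b+\frac1b\int_i^{i+2b^2}|x-z\circ\psi|\le\nu_j(z)+2b+\sqrt{2c_j}.
$$
Thus $b^3\le C(1+\nu_j(z)^2+c_j)$. Summation gives $\sum_ja_j^{3/2}\le CN$.

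Finally, $d_j\le\sqrt{c_j}+\nu_j(z)+2+\operatorname{osc}(x;I_j)$. The $I_j$ and the columns cut $[0,N]$ into at most $2N$ pieces. Hence $\sum_j\operatorname{osc}(x;I_j)\le\sum_i\nu_i(x)+4N\le CN$ for $x\in H$. ∎

For an integer $s\in[0,N)$, let $t(s)$ be the integer $t$ with $\varphi(t)\le s<\varphi(t+1)$. Call $s$ *$K$-good* if $t=t(s)$ lies in $[N/K,\ N-N/K-1]$ and, for all integers $1\le m\le N/K$,
$$
\sum_{|j-t|<m}e_j\le Km,\qquad\varphi(t+m)\ge s+\frac mK-2,\qquad\varphi(t-m)\le s-\frac mK+2.\tag{7}
$$

**Lemma 2.** *For each $\alpha>0$ there is an integer $K$ such that, whenever $\sum_je_j\le A_1N$, all but $\alpha N$ integers $s$ are $K$-good.*

**Proof.** By the Hardy–Littlewood maximal inequality, at most $CN/K$ rows $t$ violate the first condition in (7) or lie too near an endpoint. By (4), they account for at most $\sum(a_t+1)\le CNK^{-1/3}$ integers $s$.

Apply the maximal inequality also to the image of Lebesgue measure under $\varphi$. For all but $CN/K$ integers $s$, the set $\varphi^{-1}[s-l,s+l]$ has length at most $Kl$ for every integer $l\ge1$. Since $\varphi$ takes the value $s$ on row $t$, the inequality $Kl<m-1$ forces $\varphi(t+m)>s+l$ and $\varphi(t-m)<s-l$. This gives the other two conditions. ∎

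### *3.2 Near uniqueness of the alignment*

For integers $s\ge0$ and $m\ge1$ with $s+2m^{0.99}\le N$, consider the *skeleton*
$$
v_l=x(s+lm^{0.9}),\qquad 1\le l\le m^{0.09},
$$
with tracing tolerance $h=m^{0.42}$. Call $(s,m)$ *exceptional* if one of the following fails:

(i) $x$ oscillates by at most $m^{0.41}$ on each interval $U_l=s+lm^{0.9}+[0,m^{0.8}]$;

(ii) the skeleton has $V\ge m^{0.53}$;

(iii) the restriction of $x$ to $[s+m,s+m^{1.01}]\cap[0,N]$ does not trace the skeleton.

Gaussian tail bounds control (i) and (ii). Given (ii), the Markov property and (5) control (iii). So $(s,m)$ is exceptional with probability at most $Cm^{-3}$. This event depends only on the increments of $x$ in $[s,s+m^{1.01}]$.

Call $s$ *$m_0$-distinctive* if no pair $(s,m)$ with $m\ge m_0$ is exceptional. This fails with probability at most $Cm_0^{-2}$.

**Lemma 3.** *Fix $K$, let $m$ be sufficiently large in terms of $K$, and let $(s,m)$ be nonexceptional. Suppose that an interval $J$ and an alignment $\varphi$ satisfy $\varphi(J)\supset[s+m^{0.9},s+2m^{0.99}]$, and that $\sum e_j\le Km$ over the rows overlapping $J$. Then:*

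**a)** *$\int_J|z-v|^2>m^{1.1}$ for every constant $v$;*

**b)** *no alignment $\tilde\varphi$ with $\tilde\varphi(J)\subset[s+m,s+m^{1.01}]$ has cost at most $m^{1.1}$ on $J$.*

**Proof.** Otherwise $g=v$ or $g=x\circ\tilde\varphi$ satisfies $\int_J|x\circ\varphi-g|^2\le4m^{1.1}$. Hence $|x\circ\varphi-g|\le m^{0.4}$ on $J$ outside a set of measure $4m^{0.3}$.

By (4), each $J\cap\varphi^{-1}(U_l)$ has length at least $m^{0.4}/K^2-2>4m^{0.3}$. By (i), it therefore contains a point where $|g-v_l|\le m^{0.4}+m^{0.41}\le h$. So $g$ traces the skeleton. This contradicts (ii) in the first case and (iii) in the second. ∎

A pair of integers $(s,t)$ in $[0,N]$, with $t\le N-N/K$, is a *$K$-anchor* of $(x,z)$ if some alignment satisfies
$$
|\varphi(t)-s|\le K,\qquad\sum_{j=t}^{t+m-1}e_j\le Km,\qquad\varphi(t+m)\ge s+\frac mK-K\qquad(1\le m\le N/K).
$$

**Lemma 4. a)** *Let $K$ be an integer and let $m_0$ be sufficiently large in terms of $K$. For each $(x,z,t)$, at most $2Km_0$ of the $m_0$-distinctive integers $s$ make $(s,t)$ a $K$-anchor.*

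**b)** *Fix $\varepsilon>0$. For typical $x$ and all $z\in H$, any two cheap alignments differ by at most $\varepsilon N$.*

**Proof. a)** Let $s<\tilde s$ be two such integers, with alignments $\varphi$ and $\tilde\varphi$. Suppose that $m=\lfloor(\tilde s-s)/(2K)\rfloor\ge m_0$, and put $J=[t,t+m]$. By (4),
$$
\tilde\varphi(J)\subset[\tilde s-K,\ \tilde s+K+Km]\subset[s+m,s+m^{1.01}].
$$
This contradicts Lemma 3b). Hence $\tilde s-s<2Km_0$.

**b)** Put $m=\lfloor\varepsilon N/2\rfloor$. By a union bound, for typical $x$ no pair $(s,m)$ is exceptional. If $\tilde\varphi(t)>\varphi(t)+\varepsilon N$, take $s=\lceil\varphi(t)\rceil$ and $J=[t,N]$. Lemmas 1b) and 3b) give a contradiction. ∎

### *3.3 Three local modifications*

The first modification shows that a bounded increase in the radius multiplies the mass of a ball by a bounded factor.

**Lemma 5.** *For each $K$ there is $C_K$ such that, for typical $x$ and all $r\le AN/2$,*
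$$
F_x(r+K)\le C_K\big(F_x(r)+e^{-2N}\big).
$$

**Proof.** We first show that the cost is spread over many rows. Fix an integer $b$, put $h=1/(2b)$, and let $0<\delta<1/b$. Call column $i$ rough if the values $x(i+l/b)$, $0\le l<b$, have $V\ge12$ at tolerance $h$, and $x$ oscillates by at most $h/2$ on each $i+l/b+[0,\delta]$. Taking $b$ large and then $\delta$ small, a typical $x$ has at least $3N/4$ rough columns.

Put $\delta_0=\delta h^2/4$ and $\gamma_i=\int_i^{i+1}|x-z\circ\psi|^2$. If a rough column has $\gamma_i\le\delta_0$, each of its $b$ short intervals contains a point where $|x-z\circ\psi|\le h/2$. If this happens for $N/4$ rough columns, then $z$ traces the concatenation of their sequences, which has $V\ge3N$. By (5) and a union bound over sets of columns, such $z$ have mass at most $2^Ne^{-9N/2}\le e^{-2N}$.

Take any other $z\in H$ and a cheap alignment. At least $N/2$ columns have $\gamma_i>\delta_0$. Discard three groups of columns:

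- those overlapped by more than 16 of the intervals $I_j$;
- those overlapped by an $I_j$ with $e_j>K'$;
- those $i$ for which $x(i+\cdot)-x(i)$ on $[-K',K'+1]$ is undefined or lies outside a fixed compact set.

Each group can be made to have at most $N/8$ elements. For the first, there are at most $2N$ overlaps in total. For the second, use (4) and take $K'$ large. For the third, use tightness and the ergodic theorem. The remaining columns yield at least $cN$ rows with $c_j\ge\delta_0/16$ and $e_j\le K'$, such that $x$ has a fixed modulus of continuity on $I_j$.

On such a row, replace $\varphi$ by its linear interpolation $\varphi^*$. Let $z^*=x\circ\varphi^*+\ell$, where $\ell$ vanishes on $[j+\epsilon,j+1-\epsilon]$, is linear on the two remaining pieces, and makes $z^*$ agree with $z$ at $j$ and $j+1$. For a small fixed $\epsilon$, every path within $\epsilon$ of $z^*$ has cost on this row at most
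$$
(1+K')\big(2\epsilon(K'+\epsilon)^2+\epsilon^2\big)\le\delta_0/32 .
$$
The bridges of the possible $z^*$ lie in a fixed compact set, and the Brownian bridge has full support. So resampling the bridge of row $j$ produces such a path with probability bounded below.

Resampling the bridge of a uniformly chosen row preserves $W$. Starting from an alignment of cost at most $r+\delta_0/64$, we obtain
$$
F_x(r-\delta_0/64)\ge c\big(F_x(r)-2e^{-2N}\big)\qquad(r\le AN-1).
$$
Iterate this a bounded number of times. ∎

Since $F_x(r_\lambda(x)-1)<\lambda e^{-N}$, Lemmas 1 and 5 give, for typical $x$,
$$
r_\lambda(x)\le AN/4,\qquad\lambda e^{-N}\le F_x(r_\lambda(x))\le F_x(r_\lambda(x)+K)\le C_K'\lambda e^{-N},\tag{8}
$$
where $C'_K$ does not depend on $\lambda$. In particular, $r_\lambda(x)+K\le r_{\lambda'}(x)$ when $\lambda'>C'_K\lambda$.

Let $Q_\lambda$ be the law of $(x,z)$ when $x$ has law $W$ and $z$ has law $W$ conditioned on $D(x,z)\le r_\lambda(x)$. From now on $\varphi=\varphi_{x,z}$ is the first alignment of cost less than $D(x,z)+1$ in a fixed enumeration of those with rational vertices. With $Q_\lambda$-probability tending to one, $z\in H$ and $\varphi$ is cheap.

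The second modification removes narrow spikes, which an integral cost does not exclude by itself.

**Lemma 6.** *$\|z-x\circ\varphi\|/\sqrt N\to0$ in $Q_\lambda$-probability.*

**Proof.** Let $z\in H$, let $\varphi$ be cheap, and put $R=\varepsilon\sqrt N$. Suppose that $z(t_0)>v+R$, where $v=x(\varphi(t_0))$. The opposite sign is treated in the same way.

A typical $x$ oscillates by at most $N^{0.4}$ on intervals of length $N^{0.7}$. By (4), we therefore have $|x\circ\varphi-v|\le N^{0.4}$ within any fixed distance of $t_0$.

Choose $t_*$ on the grid $N^{-1}\mathbb Z$ within $1/N$ of $t_0$. Let $t_-$ and $t_+$ be the nearest grid points on either side where $z\le v+R/2$. If there is none on one side, use the endpoint of $[0,N]$ and call that side free.

On $[t_-,t_+]$ we have $z\ge v+R/2-A$. Thus $z-x\circ\varphi\ge R/3$ on the part of this interval within distance $9A/\varepsilon^2+1$ of $t_*$. Since $\varphi$ is cheap, that part has length at most $9A/\varepsilon^2$, so it is the whole interval. In particular, at least one side is not free. If $\tau=0$, the left side is not free, because $z(0)=x(0)$.

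Let $g$ vanish outside $[t_-,t_+]$, with $g(t_*)=R/4$. Let it be constant on a free side and decrease linearly to zero on a side that is not free. Subtracting $g$ from $z$ does not increase the cost of $\varphi$.

A side of length $\delta$ that is not free contributes at least
$$
\delta^{-1}\big[(R/4)(R/2-A)-R^2/32\big]\ge cN
$$
to $\int g'\,dz-\frac12\int(g')^2$. The initial value contributes $O(\sqrt N)$ to the Cameron–Martin exponent, since $|z(0)|\le AN$. For a given $g$, the paths $z$ in question therefore have mass at most $e^{-cN/2}F_x(r_\lambda(x)+1)$. There are $O(N^6)$ choices of $g$, and (8) completes the proof. ∎

The third modification shows that the alignment rarely stands still for long. Given $T$, call an integer $t\in[0,N-T]$ *slow* if $\varphi(t+T)-\varphi(t)<1$.

**Lemma 7.** *For each $\lambda$ and $\alpha>0$ there is an integer $T$ such that*
$$
Q_\lambda\{\text{more than }\alpha N\text{ integers are slow}\}\le\alpha+o(1).
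$$

**Proof.** We will choose a large integer $b$, put $M=b^2$, and then choose $T>M+1$. The constants $c,C,K$ below do not depend on $b$ or $T$. Fix a typical $x$. Let $S$ be the set of $z\in H$ with $D(x,z)\le r_\lambda(x)$ and more than $\alpha N$ slow integers. For $z\in S$ we move a piece of $z$ from a slow place to a good one.

*Places of insertion.* Take $K_0$ from Lemma 2 with $\alpha$ replaced by $1/4$. The law of large numbers gives at least $N/4$ integers $s$ that are $K_0$-good, have $\operatorname{osc}(x;[s,s+1])\ge1/10$, and have $(s,b)$ nonexceptional.

By (7), such a column is covered by the $I_j$ with $t(s)\le j<t(s)+3K_0$. One of these rows has $\operatorname{osc}(x;I_j)\ge\theta:=1/(30K_0)$. It also has $e_j\le C$ and $|\varphi(j+1)-s|\le C$. By (7) and Lemma 3a),
$$
\inf_v\int_{j+1}^{j+1+b}|z-v|^2>b^{1.1}.\tag{9}
$$
Each row arises from boundedly many $s$, so there are at least $cN$ such rows $j$.

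*Places of removal.* A greedy covering shows that the intervals $\varphi([t,t+T])$, for slow $t$, lie in a union of at most $3N/T$ columns. In these columns place the marks of $x$ for $h=1/(2M)$, and mark the endpoints as well. By Cauchy–Schwarz and the law of large numbers, there are at most $C_MN/\sqrt T$ marks.

Each mark is interior to $\varphi([t,t+M+1])$ for at most $M+1$ integers $t$. For large $T$, this affects at most $\alpha N/4$ integers. Using Markov's inequality as well, we find $K$, depending only on $\alpha$, and at least $\alpha N/2$ slow integers $t$ such that
$$
\operatorname{osc}\big(x;\varphi([t,t+M+1])\big)\le\frac1M,\qquad e_t,\ e_{t+M}\le K,\qquad\sum_{i=t}^{t+M}c_i\le KM.
$$

*The move.* There are at least $cN^2$ pairs $(t,j)$ as above with $|t-j|>M+b+2$. For such a pair put $v=x(\varphi(t))$. By the intermediate value theorem, there are $u\in\theta\mathbb Z$ and $s_*\in I_j$ with $x(s_*)=v+u$. Take the least such $u$.

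Remove the block $z|_{[t+1,t+M]}$, add $u$ to it, and insert it between the values $z(j)$ and $z(j+1)$. The rows $t$, $t+M$ and $j$ disappear. Give their bridges, in a fixed order, to the three new rows. Call the resulting path $\hat z$.

Match the new row at the place of removal linearly with $\varphi([t,t+M+1])$. Match the block with the point $s_*$, and its two adjacent rows linearly with the two parts of $I_j$. All other rows keep their matches. The three new rows have increments and costs bounded by $C$. If the old cost of the block is $\gamma\le KM$, its new cost is at most
$$
(\sqrt\gamma+M^{-1/2})^2\le\gamma+2\sqrt K+1.
$$
Hence $D(x,\hat z)\le r_\lambda(x)+C$. For fixed $(t,j,u)$, inequality (6) applies to the move.

*Counting preimages.* In $\hat z$, let the block occupy $[p-M,p-1]$. By construction and (9),
$$
\inf_v\int_{p-M}^{p-1}|\hat z-v|^2\le4KM,\qquad\inf_v\int_p^{p+b}|\hat z-v|^2>b^{1.1}.
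$$
Let $\Pi$ be the set of integers $p$ with these two properties. Intervals of length $b$ with integer endpoints cover almost every point at most $b$ times. So, for $p\in\Pi$,
$$
|\Pi\cap[p-M,p]|\le b+1+4KMb^{-0.1}.
$$
Covering $\Pi$ greedily from the right by at most $N/M$ such windows gives $|\Pi|\le6KNb^{-0.1}$.

Given $p$, there are at most $2N$ pairs $(t,j)$. Given these, $\hat z$ determines $z(t)$ and $z(t+1)+u$. Since $|z(t+1)-z(t)|\le2K$, there are boundedly many choices of $u$. Thus $\hat z$ arises from at most $CN^2b^{-0.1}$ triples $(t,j,u)$. Summing (6) over the triples gives
$$
cN^2\,W(S)\le CN^2b^{-0.1}F_x(r_\lambda(x)+C).
$$
Use (8) and take $b$ large. ∎

### *3.4 Reversal of a segment and proof of the Proposition*

**Step 1: the reversal.** Extend $Q_\lambda$ by an independent, uniformly chosen pair of integers $0\le s_1<s_2<N$. Put $t_i=t(s_i)$. Define
$$
\hat x(s)=x(s_1)+x(s_2)-x(s_1+s_2-s)\quad\text{on }[s_1,s_2],
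$$
and $\hat x=x$ elsewhere. For each pair $(s_1,s_2)$ this is an involution preserving $W$.

Fix $\alpha>0$ and take $K$ from Lemma 2. Suppose that $\sum_je_j\le A_1N$, that both $s_i$ are $K$-good, and that $s_2-s_1\ge\alpha N$. By (4), $t_2-t_1\ge cN$. On $[t_1+1,t_2]$ set
$$
\hat z(t)=x(s_1)+x(s_2)-z(t_1+t_2+1-t),\qquad\hat\varphi(t)=s_1+s_2-\varphi(t_1+t_2+1-t).
$$
Outside $(t_1,t_2+1)$ keep $z$ and $\varphi$. On rows $t_1$ and $t_2$, keep the bridges of $z$ and interpolate $\hat\varphi$ linearly.

Since $\varphi(t_i)\le s_i<\varphi(t_i+1)$, the map $\hat\varphi$ is an alignment. The reversed rows carry their values of $c_j$ and $e_j$ with them, and the outer rows are unchanged. Because $e_{t_1},e_{t_2}\le K$, the two connecting rows have increments and new values of $e_j$ bounded in terms of $K$. So there is an integer $K_1$, depending only on $\alpha$, with $t_2-t_1\ge N/K_1$ and
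$$
\operatorname{cost}(\hat\varphi)\le D(x,z)+K_1,\tag{10}
$$
such that both $(s_i,t_i)$ are $K_1$-anchors of $(\hat x,\hat z)$. For $(s_2,t_2)$ this follows from (7) to the right of $t_2$. For $(s_1,t_1)$ it follows from (7) to the left of $t_2$.

Call the configuration *valid* if, in addition to the three assumptions above, both $s_i$ are $m_0$-distinctive for $\hat x$. Choose $m_0$ so large that Lemma 4a) applies with $K_1$ and this last condition fails with probability at most $\alpha$. Under every $Q_\lambda$, the configuration is valid with probability at least $1-5\alpha-o(1)$.

For every measurable $G\ge0$ we claim that
$$
E_{Q_\lambda}\big[G(\hat x,\hat z,t_1);\ \text{valid}\big]\le\frac{Ce^N}{\lambda}\iint\frac1N\sum_{t=0}^{N-1}G(x,z,t)\,dW(z)\,dW(x),\tag{11}
$$
where $C$ depends only on $\alpha$. Indeed, $Q_\lambda\le\lambda^{-1}e^N\,W\otimes W$, and each pair $(s_1,s_2)$ has probability $O(N^{-2})$. For fixed $(s_1,s_2,t_1,t_2)$, change variables using (6) and the invariance of $W$ under $x\mapsto\hat x$. Given $(\hat x,\hat z,t_1)$, there are at most $N$ choices of $t_2$. By Lemma 4a), there are then at most $(2K_1m_0)^2$ choices of $(s_1,s_2)$. This proves (11).

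**Step 2: comparison of the radii.** The center has changed, so we must compare the radii at $x$ and $\hat x$. Fix $\lambda$. Let $G$ be the indicator that $D(x,z)\le r_\lambda(x)+K_1$ and that $x$ satisfies (8) for $\lambda$ and $K_1$. Apply (11) under $Q_\Lambda$. Its right-hand side is at most $C\lambda/\Lambda$.

If the configuration is valid, $\hat x$ is typical and $r_\Lambda(x)<r_\lambda(\hat x)$, then (10) gives $G(\hat x,\hat z,t_1)=1$. For a large integer $\Lambda$ it follows that
$$
P\{r_\Lambda(x)<r_\lambda(\hat x)\}\le5\alpha+C\lambda/\Lambda+o(1)\le6\alpha+o(1).
$$
The pairs $(x,\hat x)$ and $(\hat x,x)$ have the same law. Hence $r_\lambda(x)\le r_\Lambda(\hat x)$ with probability at least $1-6\alpha-o(1)$.

Return to $Q_\lambda$. By (8) and (10), there are an integer $\Lambda'$ and an event $\mathcal E$ of probability at least $1-11\alpha-o(1)$ on which the configuration is valid, $\hat x$ is typical and $\operatorname{cost}(\hat\varphi)\le r_{\Lambda'}(\hat x)$. Now (11) and the upper bound in (8) give
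$$
Q_\lambda\big\{\mathcal E,\ (\hat x,\hat z,t_1)\in\cdot\,\big\}\le C\,(Q_{\Lambda'}\otimes\mathcal U)(\cdot),\tag{12}
$$
where $\mathcal U$ is uniform on $\{0,\dots,N-1\}$ and $C$ depends only on $\alpha$ and $\lambda$.

**Step 3: there is only one positive slope.** Let $\bar\varphi$ be the linear interpolation of the values $\varphi(j)/N$ at the points $j/N$. With probability tending to one, $\int_0^1(\bar\varphi')^{3/2}\le A_1$ and $\bar\varphi$ is within $O(N^{-1/3})$ of $\varphi(N\cdot)/N$. The absolutely continuous nondecreasing maps of $[0,1]$ onto itself that satisfy this integral bound form a compact subset of $C[0,1]$.

Thus every subsequence has a further subsequence along which, for all integers $\lambda$, the law of $\bar\varphi$ under $Q_\lambda$ converges. Work along it, and let $\Phi_\lambda$ be the limit, which is absolutely continuous. Extend functions by constants outside $[0,1]$, and write $\nabla_\delta g(t)=(g(t)-g(t-\delta))/\delta$.

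The function $\Phi_{\Lambda'}$ is almost surely differentiable at an independent uniform point. For every $\varepsilon>0$, therefore,
$$
\lim_{\delta\to0}\limsup_N\,(Q_{\Lambda'}\otimes\mathcal U)\big\{|\nabla_\delta\bar\varphi(t/N+\delta)-\nabla_\delta\bar\varphi(t/N)|\ge\varepsilon\big\}=0.
$$
By (12), the same holds on $\mathcal E$ for the alignment $\varphi_{\hat x,\hat z}$ at $t=t_1$. Also by (12), the probability that $\mathcal E$ occurs and $\hat z\notin H$ tends to zero. Since $\hat\varphi$ is cheap on $\mathcal E$, Lemma 4b) allows us to replace $\varphi_{\hat x,\hat z}$ by $\hat\varphi$.

To the left of $t_1$ we have $\hat\varphi=\varphi$. To the right, for $\delta<1/K_1$,
$$
\hat\varphi(t_1+\delta N)-\hat\varphi(t_1)=\varphi(t_2)-\varphi(t_2-\delta N)+o(N).
$$
Consequently,
$$
\limsup_{\delta\to0}\limsup_N\,Q_\lambda\big\{|\nabla_\delta\bar\varphi(t_1/N)-\nabla_\delta\bar\varphi(t_2/N)|>2\varepsilon\big\}\le11\alpha.
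$$
The left-hand side does not depend on $\alpha$, so it is zero.

For uniform $s$, the conditional distribution function of $t(s)/N$ is $\bar\varphi+o(1)$. Hence $(\bar\varphi,t_1/N,t_2/N)$, with the two times in random order, converges in law to $(\Phi_\lambda,T_1,T_2)$. Given $\Phi_\lambda$, the $T_i$ are independent with density $\Phi_\lambda'$. The portmanteau theorem and Fatou's lemma give $\Phi_\lambda'(T_1)=\Phi_\lambda'(T_2)$ almost surely. So $\Phi_\lambda'$ is almost everywhere constant on the set where it is positive.

**Step 4: the slope does not vanish.** Take $T$ from Lemma 7. The sum of $\varphi(j+T)-\varphi(j)$ over the integers in an interval is at most $T$ times the increment of $\varphi$ over that interval extended by $T$. So if $t\in[\delta,1]$ and $\nabla_\delta\bar\varphi(t)<1/(4T)$, then $[(t-\delta)N,tN]$ contains at least $\delta N/2$ slow integers for large $N$.

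When at most $\alpha N$ integers are slow, Fubini's theorem shows that such $t$ form a set of measure at most $2\alpha$. By Lemma 7 and the portmanteau theorem,
$$
E\,\mathrm{Leb}\{t\in[\delta,1]:\nabla_\delta\Phi_\lambda(t)<1/(4T)\}\le3\alpha.
$$
Letting $\delta\to0$ gives $E\,\mathrm{Leb}\{\Phi_\lambda'=0\}\le3\alpha$. As $\alpha$ is arbitrary, $\Phi_\lambda'>0$ almost everywhere. Step 3 now yields $\Phi_\lambda=\mathrm{id}$.

**Step 5: conclusion.** All subsequential limits agree, so $\|\varphi-\mathrm{id}\|/N\to0$ in $Q_\lambda$-probability. By Lemma 4b), this holds simultaneously for all cheap alignments. These include all alignments of cost less than $2D(x,z)+1$. Lemma 6 and the uniform continuity of the original Brownian path give $\|z-x\|/\sqrt N\to0$ in probability.

Thus, in the original scale, $z$ is $\varepsilon$-faithful to $x$ with $Q_\lambda$-probability tending to one, for every $\lambda$. By (8), for typical $x$ and a suitable fixed $\lambda'$, the ball of radius $r_\lambda(x)+3$ lies in the ball of radius $r_{\lambda'}(x)$, whose mass is $O(e^{-N})$. Applying the preceding conclusion to $Q_{\lambda'}$ proves the Proposition for $D$.

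For $D_0$, allow only the identity alignment. Lemmas 1, 5 and 6 hold with the same proofs, since none of their constructions changes that alignment. Lemma 6 and (8) then give the result directly. ∎
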